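# The Noise Schedule of the Riffle Shuffle: Information Contraction for Discrete Diffusion on Symmetric Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The riffle shuffle is used as the forward process of diffusion models on the symmetric group $S_n$. However, its classical theory starts from a fixed deck, whereas a diffusion model starts from an unknown data distribution. In this paper, we determine how much of an arbitrary data distribution can survive $t$ shuffles. We show that the signal-to-noise ratio, defined through maximal correlation, is of order $n/4^t$ for all $n\ge2$ and $t\ge1$. We then show that the contraction of relative entropy has a discontinuous transition. At $t=\alpha\log_2n$, the largest fraction that survives tends to $1$ for $\alpha<1/2$ and to $1-\alpha$ for $1/2<\alpha\le1$. Once $2^t\ge4n$, this fraction is of order $n^2/(4^t\log n)$. Finally, we find the diffusion length required for data of density at most $M$, up to a bounded number of shuffles. As $M$ grows, it increases from $\frac12\log_2n$ to the Bayer–Diaconis value $\frac32\log_2n$.

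## 1 Introduction

A diffusion model is designed around the rate at which its forward process destroys the data. For Gaussian noise, this rate is summarized by the signal-to-noise ratio (Kingma et al., 2021), which tells us how long to diffuse and where the reverse process has something to learn.

Zhang, Yang and Liao (2025) introduced SymmetricDiffusers, a diffusion model on $S_n$ whose noise is the Gilbert–Shannon–Reeds riffle shuffle. They choose the diffusion length and the denoising schedule from total variation (TV) distances computed for a fixed initial deck. Their model, however, uses the shuffle as a channel that may receive any distribution. This raises a question: *what is the signal-to-noise ratio of $t$ riffle shuffles, and what fraction of the information in the data can remain?*

The usual tools do not answer it. First, the shuffle is far from reversible, so its second eigenvalue $1/2$ does not control its contraction. We will see that one shuffle can preserve a fraction $1-O(1/n)$ of the information. Second, exact formulas in terms of rising sequences describe one starting deck, and do not capture the cancellation in a mixture of many decks.

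In this work, we answer the question for the $\chi^2$ and Kullback–Leibler (KL) divergences. Both change behaviour at $\frac12\log_2n$ shuffles, a third of the mixing time. Before that time, some data distributions have lost almost none of their relative entropy. After it, every data distribution has lost at least half, and none retains asymptotically more than a fixed deck does. We then use these bounds to find how the diffusion length depends on the concentration of the data.

## 2 Related Works

**Riffle Shuffles.** Bayer and Diaconis (1992) found the law of $t$ shuffles and the TV profile around $\frac32\log_2n$. Stark, Ganesh and O'Connell (2002), confirming a prediction of Trefethen and Trefethen (2000), showed that relative entropy from a fixed deck decays linearly until $\log_2n$ and exponentially afterwards. This is the closest result to our Theorem 2, which bounds all initial distributions at once.

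Conger and Viswanath (2006) and Assaf, Diaconis and Soundararajan (2011) studied decks with repeated cards, which amount to particular random starts. The latter show that the bottom card needs $\log_2n$ shuffles, and remark that $\frac12\log_2n$ suffice for a card in the bulk. These two time scales were therefore known for special features. Our contribution is to prove matching upper bounds over all distributions on $S_n$. Recent extensions of the cutoff theorem (Sellke, 2022; Sellke, Shi and Wang, 2025) vary the cuts and keep the worst-case start.

**Contraction Coefficients.** The coefficients we study go back to Ahlswede and Gács (1976), and singular values of nonreversible chains were used by Fill (1991). To our knowledge, their orders for the riffle shuffle were not known. The general bound through worst-case TV distance is trivial before the cutoff.

We borrow three ideas. Revealing a deck card by card with the entropy chain rule follows Morris (2009). Reducing entropy contraction to one particle is in the spirit of Bristiel and Caputo (2021), who proved such a reduction for synchronously updated independent particles. Bounding an eigenvalue by contracting a seminorm is the principle behind Chen (1998).

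**Diffusion Models on Permutations.** Zhang et al. (2025) compute the TV distance between $t$ and $t'$ shuffles of a fixed deck and derive empirical scheduling rules from it. We use their forward process unchanged. Our results do not depend on how the reverse process is parameterized.

## 3 Information Loss in Riffle-Shuffle Diffusion

We begin with notation. A deck is a permutation $X\in S_n$, where $n\ge2$ and $X(i)$ is the position of card $i$. Let $u$ be the uniform distribution, $p$ the law of the data $X_0$, and $p_t$ the law of the deck $X_t$ after $t$ shuffles. Throughout, $a=2^t$.

We write $\{x\}$ for the fractional part, $e(x)=\exp(2\pi\mathrm ix)$, and $\operatorname{ord}(x)$ for the vector of ranks of a vector $x$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ means equality up to such constants.

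### 3.1 The Forward Process as a Channel

We use the geometric description of Bayer and Diaconis (1992). For a deck of $N$ cards, let $Y_1<\dots<Y_N$ be sorted independent uniform points of $[0,1]$. Put
$$W_j=\{aY_j\},\qquad \tau=\operatorname{ord}(W_1,\dots,W_N).$$
Then $t$ shuffles have the same law as moving the card in position $j$ to position $\tau(j)$ for every $j$. If $\operatorname{des}\tau$ counts the indices $j$ with $\tau(j)>\tau(j+1)$, the probability of $\tau$ is
$$q(\tau)=a^{-N}\binom{a+N-1-\operatorname{des}\tau}{N}.\tag{1}$$

Take $N=n$, and set $U_i=Y_{X_0(i)}$ and $V_i=\{aU_i\}$. Then $X_0=\operatorname{ord}U$ and $X_t=\operatorname{ord}V$. The density of $V$ is
$$a^{-n}\sum_{d\in\{0,\dots,a-1\}^n}\frac pu\big(\operatorname{ord}(d+v)\big)=\frac{p_t}u(\operatorname{ord}v),\tag{2}$$
because the left side depends only on $\operatorname{ord}v$. Hence the divergences of $p_t$ from $u$ equal those of the law of $V$ from Lebesgue measure.

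We measure what survives by the *contraction coefficients*
$$\rho_t^2=\sup_{p\ne u}\frac{\chi^2(p_t\|u)}{\chi^2(p\|u)},\qquad 
\eta_t=\sup_{p\ne u}\frac{D_{\rm KL}(p_t\|u)}{D_{\rm KL}(p\|u)}.$$
Both are nonincreasing in $t$. Letting $p$ approach $u$ gives $\rho_t^2\le\eta_t\le1$.

### 3.2 The Signal-to-Noise Ratio

The number $\rho_t$ is the second singular value of the $t$-step transition matrix. It is also the maximal correlation between $X_0$ and $X_t$ when $X_0$ is uniform. For the channel $X\mapsto sX+\sigma Z$ with independent standard Gaussians $X,Z$, the maximal correlation satisfies $\rho^2/(1-\rho^2)=s^2/\sigma^2$. We therefore define $\mathrm{SNR}(t)=\rho_t^2/(1-\rho_t^2)$.

**Theorem 1.** *For all $n\ge2$ and $t\ge1$,*
$$\mathrm{SNR}(t)\asymp\frac n{4^t}.$$
*Equivalently, $\rho_t^2\asymp\min(1,n/4^t)$ and $1-\rho_t^2\asymp\min(1,4^t/n)$.*

The proof is given in Appendix B. The case $t=1$ shows that the reversible chain consisting of a riffle shuffle followed by an inverse riffle shuffle has spectral gap of order $1/n$. The proof gives the explicit lower bound $1/(n+5)$.

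### 3.3 Entropy Contraction and Its Phase Transition

Data distributions on $S_n$ often have exponentially large $\chi^2$ divergence. For these, the relevant coefficient is $\eta_t$.

**Theorem 2.**

*(a) If $n\to\infty$ and $t/\log_2n\to\alpha$, then*
$$\eta_t\longrightarrow\begin{cases}1,&0\le\alpha<1/2,\\ 1-\alpha,&1/2<\alpha\le1.\end{cases}$$

*(b) For all $n\ge2$ and $2^t\ge4n$,*
$$\eta_t\asymp\frac{n^2}{4^t\log n}.$$

The proof is given in Appendix C. A fixed deck retains the fraction $1-\alpha$ throughout $0\le\alpha\le1$, so the jump from $1$ to $1/2$ is invisible from a fixed start. In the range of part (b), $\eta_t$ exceeds $\rho_t^2$ by a factor of order $n/\log n$.

### 3.4 Diffusion Length and Denoising Schedule

An exact reverse process started from $u$ at time $T$ produces a law within TV distance $D_{\rm TV}(p_T,u)$ of the data. For $0<\varepsilon\le1/2$, let $T_\varepsilon(M)$ be the least $t$ such that $D_{\rm TV}(p_t,u)\le\varepsilon$ for every $p\le Mu$. This class contains the uniform law on every set of at least $n!/M$ permutations.

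**Theorem 3.** *Uniformly in $n\ge8$ and $8\le M\le n!$,*
$$T_\varepsilon(M)=\begin{cases}\frac12\log_2n+\frac12\log_2M+O_\varepsilon(1),&M\le n,\\[4pt] \log_2n+\frac12\log_2\dfrac{\log M}{\log n}+O_\varepsilon(1),&M\ge n.\end{cases}$$
*For $M\ge n$, the upper bound needs only $D_{\rm KL}(p\|u)\le\log M$.*

The proof is given in Appendix D. Taking $M=n!$ gives $\frac32\log_2n+O_\varepsilon(1)$.

Theorem 2 also limits what each part of a denoising schedule can learn about the data. For $s<t$, let $r_{s|t}$ be the conditional law of $X_s$ given $X_t$. Let $\bar r_{s|t}$ be the kernel of $t-s$ ordinary inverse riffle shuffles, which ignores the data. The chain rule gives
$$\mathbb E\,D_{\rm KL}\big(r_{s|t}(\cdot|X_t)\,\big\|\,\bar r_{s|t}(\cdot|X_t)\big)=D_{\rm KL}(p_s\|u)-D_{\rm KL}(p_t\|u).$$
So for any schedule containing time $s$, these divergences sum to at most $\eta_sD_{\rm KL}(p\|u)$ over all steps above $s$.

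## 4 Examples

Simple data distributions show that each bound is sharp. Table 1 lists them, and the calculations appear in the appendices. Cards that are not mentioned are placed uniformly.

*Table 1: Data distributions that attain the bounds.*

| Result | Data distribution |
|---|---|
| Theorem 1, and Theorem 2(a) for $\alpha<1/2$ | A small perturbation of $u$ depending on the position of one card |
| Theorem 2(a) for $\alpha>1/2$ | A fixed deck |
| Theorem 2(b) | A known top card |
| Theorem 3 for $M\le n$ | One card at a position $j=O(n/M)$ with $\{aj/(n+1)\}$ in a short arc |
| Theorem 3 for $M\ge n$ | On the order of $\log M/\log n$ known cards on top |

## 5 Conclusion

We determined the signal-to-noise ratio of riffle-shuffle diffusion, found a discontinuous transition in its entropy contraction, and obtained the diffusion length as a function of the concentration of the data. It would be interesting to describe $\eta_t$ inside the window $2^t\asymp\sqrt n$, and to find the corresponding results for biased cuts.

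## A Estimates on Uniform Spacings

Put $Y_0=0$ and $Y_{N+1}=1$. The $N+1$ *spacings* $Y_j-Y_{j-1}$ are exchangeable. Part (a) below is a standard comparison.

**Lemma 4.** *Let $N\ge1$, let $m$ be a nonzero integer, and let $c_j$ be deterministic complex numbers.*

*(a) If $h\le\min(N,N/2+3)$, the joint density of any $h$ spacings is at most $C$ times that of $h$ independent exponential variables of mean $1/N$.*

*(b) If $\chi_j\in[0,1]$ is a function of the two spacings adjacent to $Y_j$, then*
$$\mathbb E\Big|\sum_{j=1}^Nc_j\chi_je(mY_j)\Big|^2\le C\Big(1+\frac{N^2}{m^2}\Big)\sum_j|c_j|^2.$$

*(c) We have*
$$\mathbb E\Big|\sum_{j=1}^{N+1}c_j\big(e(mY_j)-e(mY_{j-1})\big)\Big|^2\le C\sum_j|c_j|^2.$$

*Proof.* (a) When the $h$ spacings sum to $y\le1$, the ratio of the densities is
$$\frac{N!}{(N-h)!}N^{-h}(1-y)^{N-h}e^{Ny}.$$
It is largest at $y=h/N$. There Stirling's formula bounds it by $C\sqrt{(N+1)/(N-h+1)}\le C$.

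(b) The case $N=1$ is trivial. Otherwise, split the sum into two halves. By the reflection $y\mapsto1-y$ and part (a), it suffices to treat independent exponential spacings. For such a spacing $\xi$, put $z=\mathbb E\,e(m\xi)=(1-\mathrm i\mu)^{-1}$, where $\mu=2\pi m/N$. Then
$$1-|z|^2=|1-z|^2=\frac{\mu^2}{1+\mu^2}.$$
Integrating over the spacings between $Y_j$ and $Y_l$ that are adjacent to neither gives
$$\big|\mathbb E\,\chi_j\chi_l\,e(m(Y_l-Y_j))\big|\le|z|^{(|l-j|-2)_+}.$$
The second moment is therefore at most $C(1-|z|^2)^{-1}\sum|c_j|^2$, which proves (b).

(c) Reduce to exponential spacings in the same way. With $Z_j=e(mY_j)$, write
$$Z_j-Z_{j-1}=(Z_j-zZ_{j-1})+(z-1)Z_{j-1}.$$
The first terms are martingale differences of variance at most $1$. By the preceding estimate, the second terms contribute at most $C|1-z|^2(1-|z|^2)^{-1}\sum|c_j|^2=C\sum|c_j|^2$. ∎

We also need one estimate for the lower bounds. Take $N=n$ and $\omega=2\pi a$. If $\omega\ge2n$, integration by parts gives
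$$\mathbb E\sin(\omega Y_1)=\frac n\omega-\frac{n(n-1)}\omega\int_0^1(1-y)^{n-2}\cos(\omega y)\,dy\ge\frac n{2\omega}.\tag{3}$$
Here the integral has absolute value at most $1/\omega$ by the second mean value theorem.

## B The Signal-to-Noise Ratio

Fix $a=2^t\ge2$, and write $\rho(n)$ for $\rho_t$ with $n$ cards. Let $U$ be uniform on $[0,1]^n$ and $V_i=\{aU_i\}$. We use the following orthogonal projections on $L^2([0,1]^n)$:

- $\Pi$ is conditional expectation given $\operatorname{ord}U$.
- $\Pi_i$ is conditional expectation given the relative order of $(U_j)_{j\ne i}$.
- $E_i$ integrates out $U_i$.
- $Q$ is conditional expectation given $V$. It keeps the Fourier frequencies in $a\mathbb Z^n$.
- $P_i$ keeps the frequencies whose $i$th coordinate lies in $a\mathbb Z\setminus\{0\}$.

Note that $(I-E_i)Q=QP_i=P_iQ$. By (2), $\rho(n)$ is the norm of $Q\Pi$ on mean-zero functions, and hence also that of its adjoint $\Pi Q$. We first prove three lemmas.

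**Lemma 5.** *There is an absolute constant $\kappa$ such that, with $\epsilon_n=\kappa n/a^2$, every $F=\Pi F$ satisfies*
$$\|P_iF\|^2\le\epsilon_n\|F-\Pi_iF\|^2.$$
*In particular, $\|\Pi P_i\|^2=\|P_i\Pi\|^2\le\epsilon_n$.*

*Proof.* Condition on the order of the other $n-1$ points, which is independent of their sorted values $Y_1,\dots,Y_{n-1}$. The function $F-\Pi_iF$ equals a constant $c_r$ when $U_i\in(Y_{r-1},Y_r)$. Its conditional mean square is $n^{-1}\sum|c_r|^2$. Its Fourier coefficient in $U_i$ at frequency $m\ne0$ is
$$-\frac1{2\pi\mathrm im}\sum_{r=1}^nc_r\big(e(-mY_r)-e(-mY_{r-1})\big).$$
Apply Lemma 4(c), sum over $m\in a\mathbb Z\setminus\{0\}$, and use $P_i\Pi_i=0$. ∎

Summing Lemma 5 over the cards would lose a factor $n$. We avoid this loss by comparing with a deck twice as large.

**Lemma 6.** *For every $n\ge2$, we have $\rho(n)^2\le9\epsilon_n$.*

*Proof.* For $F=\Pi F$ and $G=QG$, define
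$$\mathcal D(F)=\sum_i\|F-\Pi_iF\|^2,\qquad\mathcal E(G)=\sum_i\|G-E_iG\|^2.$$
Since $\|(I-E_i)QF\|\le\|P_iF\|$, Lemma 5 gives
$$\mathcal E(QF)\le\epsilon_n\mathcal D(F).\tag{4}$$

Next let $G=QG$ be real with mean zero. Fix $i$ and write $G=P_iG+H$, where $H=E_iG$. Lemma 5 gives
$$\|(\Pi-\Pi_i)P_iG\|^2\le\epsilon_n\|G-E_iG\|^2.$$
To treat $H$, let $o$ be the order of the other points, and let $w_1,\dots,w_n$ be their spacings. Given those points, $U_i$ has rank $r$ with probability $w_r$. Given only $o$, this probability is $1/n$. Therefore
$$\|(\Pi-\Pi_i)H\|^2=\frac1n\,\mathbb E\sum_{r=1}^n\mathbb E[(nw_r-1)H\mid o]^2.$$

Replace $U_i$ by $n$ new independent uniform points, and let $N_r$ count those in gap $r$. Let $H'$ be the conditional expectation of $H$ given the order of all $2n-1$ points. This order determines $o$ and every $N_r$, so
$$\mathbb E[(nw_r-1)H\mid o]=\mathbb E[(N_r-1)H\mid o]=\mathbb E[(N_r-1)H'\mid o].$$
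Given $o$, the vector $(N_r)$ is Dirichlet-multinomial, with mean $\mathbf 1$ and covariance
$$\frac{2n}{n+1}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)\preceq2I.$$
Hence $\sum_r\mathbb E[(N_r-1)H'\mid o]^2\le2\,\mathbb E[H'^2\mid o]$. Moreover, $H$ is a mean-zero function of the fractional parts $(V_j)_{j\ne i}$, so $\|H'\|\le\rho(2n-1)\|H\|$. We obtain
$$\|(\Pi-\Pi_i)H\|^2\le\frac2n\rho(2n-1)^2\|G\|^2.$$
Sum over $i$ and use the Efron–Stein inequality $\|G\|^2\le\mathcal E(G)$. This gives
$$\mathcal D(\Pi G)\le\big(2\epsilon_n+4\rho(2n-1)^2\big)\mathcal E(G).\tag{5}$$

Choose a nonzero real mean-zero $F=\Pi F$ with $\Pi QF=\rho(n)^2F$. Since $F$ is nonconstant, $\mathcal D(F)>0$. Combining (4) and (5) yields
$$\rho(n)^4\le\epsilon_n\big(2\epsilon_n+4\rho(2n-1)^2\big).$$
Let $x=\sup_{n\ge2}\rho(n)^2/\epsilon_n$, which is finite because $a$ is fixed. As $\epsilon_{2n-1}\le2\epsilon_n$, we get $x^2\le2+8x$, and so $x\le9$. ∎

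**Lemma 7.** *We have $1-\rho(n)^2\ge(5+4n/a^2)^{-1}$.*

*Proof.* It suffices to bound $\|G-\Pi G\|$ from below for mean-zero trigonometric polynomials $G=QG$. Lift $G$ to the torus $(\mathbb R/\mathbb Z)^{n+1}$ as $G(x_1-x_0,\dots,x_n-x_0)$. Its frequencies lie in $a\mathbb Z^{n+1}\setminus\{0\}$, and $\Pi$ becomes conditional expectation given the cyclic order of $x_0,\dots,x_n$.

Let $H$ be the mean-zero solution of $-\Delta H=G$. By Parseval's identity,
$$\sum_{i,j}\|\partial_i\partial_jH\|^2=\|G\|^2,\qquad\sum_j\|\partial_jH\|^2\le\frac{\|G\|^2}{4\pi^2a^2}.$$
Consider the vector field
$$\zeta_i=e(-x_i)\sum_je(x_j)\,\partial_jH.$$
On a wall $x_i=x_l$ we have $\zeta_i=\zeta_l$, so there is no flux through the wall. By the divergence theorem, $\Phi=-\operatorname{div}\zeta$ integrates to zero over each region of fixed cyclic order. Thus $\Pi\Phi=0$. Expanding,
$$\Phi=G-\sum_{i\ne j}\Gamma_{ij},\qquad\Gamma_{ij}=e(x_j-x_i)(\partial_i-2\pi\mathrm i)\partial_jH.$$
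The frequencies of $\Gamma_{ij}$ lie in the nonzero coset $\mathbf e_j-\mathbf e_i+a\mathbb Z^{n+1}$. Different unordered pairs give different cosets. Hence $\langle G,\Phi\rangle=\|G\|^2$, and
$$\|\Phi\|^2\le\|G\|^2+2\sum_{i\ne j}\|\Gamma_{ij}\|^2\le(5+4n/a^2)\|G\|^2.$$
The claim follows from $\|G\|^2=\langle G-\Pi G,\Phi\rangle\le\|G-\Pi G\|\,\|\Phi\|$. ∎

**Proof of Theorem 1.** Lemmas 6 and 7 give $\rho_t^2\le C\min(1,n/a^2)$ and $1-\rho_t^2\ge c\min(1,a^2/n)$.

For the reverse bounds, test with $G=e(aU_1)$ and put $\omega=2\pi a$. Then
$$\rho_t^2\ge\frac1n\sum_{j=1}^n|\mathbb E\,e(aY_j)|^2,\qquad 1-|\mathbb E\,e(aY_j)|^2\le\omega^2\operatorname{Var}Y_j\le\frac{\omega^2j}{n^2}.$$
Averaging over $j$ gives $1-\rho_t^2\le\omega^2/n$. It remains to show $\rho_t^2\ge c\min(1,n/a^2)$.

If $\omega\le n/2$, this follows from the indices $j\le\min(n,n^2/(2\omega^2))$. If $\omega\ge2n$, it follows from the index $j=1$ and (3). In between, use $\rho_t\ge\rho_{t+2}$. ∎

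## C Entropy Contraction

Throughout this appendix, $N=2n$, $\beta=N/a$, and $\tau$ is the result of $t$ shuffles of $N$ cards. Let
$$\varphi(x)=x\log x-x+1.$$
For a nonnegative function $f$ of average $1$ on a finite set, let $\operatorname{Ent}f$ be the average of $\varphi(f)$. The ratio $\varphi(x)/(x-1)^2=\int_0^1\frac{1-s}{1+s(x-1)}\,ds$ decreases in $x$. Consequently, for $D\ge2$,
$$\varphi(x)\le(x-1)^2\le\frac{CD}{\log D}\,\varphi(x)\qquad(0\le x\le D).\tag{6}$$

### C.1 Reduction to One Card

Fix $S\subset[N]$ with $|S|<n$, and put $\Omega=[N]\setminus S$. Let $f\ge0$ have average $1$ on $\Omega$, so that $f\le N$. Define
$$f^\tau(y)=\mathbb E\big[f(\tau^{-1}y)\,\big|\,\tau|_S\big],\qquad y\in\tau(\Omega).$$

**Lemma 8.** *If $\mathbb E\operatorname{Ent}f^\tau\le\lambda\operatorname{Ent}f$ for all such $S$ and $f$, then $\eta_t\le\lambda$.*

*Proof.* Pad the deck with $n$ blank cards. That is, choose a uniform $n$-subset of $[N]$ and place the real cards there in the order $X_0$. Let $J_i$ be the position of card $i$. The KL divergence of $J$ from a uniform injection $[n]\to[N]$ equals $D_{\rm KL}(p\|u)$.

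Take $\tau$ independent of $J$, and put $Z_i=\tau(J_i)$. A uniform $n$-subset of the points $Y_j$ is an independent uniform sample of size $n$, so $\operatorname{ord}Z$ has law $p_t$. Data processing, the chain rule and convexity give
$$D_{\rm KL}(p_t\|u)\le\sum_{i=1}^n\mathbb E\,D_{\rm KL}\Big(\operatorname{Law}(Z_i\mid Z_{<i},J_{<i})\,\Big\|\,\operatorname{Unif}\big([N]\setminus\{Z_1,\dots,Z_{i-1}\}\big)\Big).$$
Given $J_{<i}$, take $S=\{J_1,\dots,J_{i-1}\}$, and let $f$ be the conditional density of $J_i$ with respect to the uniform law on $\Omega$. Further conditioning on $Z_{<i}$ reveals exactly $\tau|_S$, and $Z_i$ then has density $f^\tau$. So the $i$th term is at most $\lambda\,\mathbb E\operatorname{Ent}f$. By the chain rule for $J$, these bounds sum to $\lambda D_{\rm KL}(p\|u)$. ∎

The blank cards ensure that $|\Omega|>N/2$ at every step. Both of the following estimates rely on this.

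### C.2 Late Times

**Lemma 9.** *If $a\ge2N$, then $\mathbb E\operatorname{Ent}f^\tau\le C\beta^2(\log N)^{-1}\operatorname{Ent}f$.*

*Proof.* Put $\nu=f-1$, so that $\sum_{j\in\Omega}\nu_j=0$. Vector norms are taken with respect to counting measure.

**Step 1: a swap identity.** For $j,l\in\Omega$, let $R_{jl}=q(\tau\circ(j\ l))/q(\tau)$, with $R_{jj}=1$. Fix $\tau|_S$, $j$ and $y\in\tau(\Omega)$. The map $\tau\mapsto\tau\circ(j\ \ \tau^{-1}y)$ is $|\Omega|$-to-one from the extensions of $\tau|_S$ onto those extensions with $\tau(j)=y$. Since $q>0$ everywhere,
$$\mathbb E\big[R_{j,\tau^{-1}y}\,\big|\,\tau|_S\big]=|\Omega|\;\mathbb P\big(\tau(j)=y\,\big|\,\tau|_S\big).$$
Multiply by $\nu_j$, sum over $j$, and apply Jensen's inequality. This gives
$$\mathbb E\sum_y(f^\tau(y)-1)^2\le\frac1{|\Omega|^2}\sum_{l\in\Omega}\mathbb E\Big(\sum_{j\in\Omega}\nu_jR_{jl}\Big)^2.\tag{7}$$
We show that each expectation on the right is at most $C\beta^2\|\nu\|_2^2$.

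**Step 2: removing the total number of descents.** By (1), passing from $d$ to $d+1$ descents multiplies $q$ by
$$\theta(d)=1-\frac N{a+N-1-d}.$$
On $[0,N-1]$ we have $\frac12\le1-\beta\le\theta\le1$ and $|\theta'|\le\beta^2/N$. Set $W_0=0$ and read indices modulo $N+1$. Then
$$\operatorname{des}\tau+1=\sum_{j=0}^N\{W_{j+1}-W_j\}.\tag{8}$$
Each summand is a bounded function of one spacing. Applying Lemma 4(a) to each half of the sum gives $\operatorname{Var}(\operatorname{des}\tau)\le CN$.

Let $\bar\theta=\theta(\mathbb E\operatorname{des}\tau)$, and let $\delta_{jl}\in[-4,4]$ be the change in descents caused by the swap. Then
$$|R_{jl}-\bar\theta^{\delta_{jl}}|\le\frac{C\beta^2}N\big(|\operatorname{des}\tau-\mathbb E\operatorname{des}\tau|+4\big).$$
Replacing each $R_{jl}$ by $\bar\theta^{\delta_{jl}}$ therefore changes $\sum_j\nu_jR_{jl}$ in $L^2$ by at most $C\beta^2\|\nu\|_1/\sqrt N\le C\beta^2\|\nu\|_2$.

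**Step 3: decay of correlations.** Fix $l$, and write $A_j=(W_{j-1},W_j,W_{j+1})$. Suppose $j$ has cyclic distance at least $3$ from $l$. By (8), $\bar\theta^{\delta_{jl}}=\psi(A_j,A_l)$ for one function $\psi=1+O(\beta)$, which is invariant under a common rotation of its six arguments.

Consider the walk on the circle whose steps are $a$ times independent exponentials of mean $1/N$. Its step density is $\beta e^{-\beta x}/(1-e^{-\beta})\ge1/2$. After $h$ steps it is therefore within TV distance $2^{-h}$ of uniform. Let $\bar\psi(A_l)$ be the mean of $\psi(\cdot,A_l)$ over three consecutive states of an independent stationary copy of this walk. Since $\sum\nu_j=0$,
$$\sum_j\nu_j\bar\theta^{\delta_{jl}}=\sum_j\nu_j\Psi_j,\qquad\Psi_j=\bar\theta^{\delta_{jl}}-\bar\psi(A_l)=O(\beta).$$

The at most five indices within distance $2$ of $l$ contribute $O(\beta\|\nu\|_2)$. Next take the indices $j=l+h$ with $3\le h\le(N+1)/2$. By rotation invariance, their contribution depends on at most $\min(N,N/2+3)$ cyclically consecutive spacings. By Lemma 4(a), we may bound its second moment under the walk above.

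For that walk, the centering and the mixing bound give
$$|\mathbb E\,\Psi_{l+h}\Psi_{l+h'}|\le C\beta^22^{-|h-h'|},$$
by conditioning on the walk up to the end of the earlier triple. The second moment is thus at most $C\beta^2\|\nu\|_2^2$. The remaining indices are treated by running the walk backwards from $l$. The reversed steps obey the same density bound and produce the same stationary triples.

Now (7) is at most $C\beta^2\|\nu\|_2^2/N$. Divide by $|\Omega|$ and apply both sides of (6) with $D=N$. ∎

### C.3 Intermediate Times

**Lemma 10.** *Suppose $t/\log_2n\to\alpha\in(1/2,1)$. Then, uniformly in $S$ and $f$,*
$$\mathbb E\operatorname{Ent}f^\tau\le(1-\alpha+o(1))\operatorname{Ent}f.$$

The idea is that cards landing in the same short arc are mostly in uniformly random order. The shuffle therefore averages $f$ over random blocks, and Lemma 4(b) controls these averages.

*Proof.* Fix $0<\gamma<(2\alpha-1)/8$ and put $k=\lceil\beta N^\gamma\rceil$. Since $\beta=N^{1-\alpha+o(1)}$, for large $N$ we have
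$$k\le2\beta N^\gamma,\qquad k=o(\sqrt N),\qquad k+\beta^2\le N^{1-\gamma}.$$
Write $K=\sum_{j\in\Omega}\varphi(f_j)$. All error terms below are uniform in $S$ and $f$, for fixed $\gamma$.

**Step 1: averaging over blocks.** Cut the circle into $k$ equal arcs $I_1,\dots,I_k$, with an independent uniform rotation. Call $j$ *good* if both spacings adjacent to $Y_j$ exceed $1/(ak)$. Each $j$ fails to be good with probability at most $2N/(ak)\le2N^{-\gamma}$. Define the blocks
$$B_b=\{j\in\Omega:\ j\text{ is good and }W_j\in I_b\}.$$

The preimages of the arc endpoints under $y\mapsto\{ay\}$ cut $[0,1]$ into boxes of length $1/(ak)$, with shorter boxes at the two ends. Call $j$ *isolated* if $Y_j$ is alone in a full box. Every good index is isolated. Now reveal:

- the rotation and the box of every $Y_j$;
- $W_j$ for every $j\in S$ and every non-isolated $j$;
- for each arc, the unordered set of the remaining values $W_j$ in it.

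This information determines $\tau|_S$. Given the boxes, isolated points are independent and uniform in their boxes. So within each arc, the remaining values are assigned to the isolated indices of $\Omega$ by a uniform bijection.

By Jensen's inequality, $|\Omega|\,\mathbb E\operatorname{Ent}f^\tau$ is at most the expected sum of $\varphi$ after $f$ is averaged over these groups. Splitting off the indices that are not good as singletons can only increase that sum. Thus
$$|\Omega|\,\mathbb E\operatorname{Ent}f^\tau\le\mathbb E\sum_b|B_b|\,\varphi(\bar f_b)+2N^{-\gamma}K,\tag{9}$$
where $\bar f_b$ is the average of $f$ on $B_b$. Empty blocks contribute zero.

**Step 2: all blocks are large.** For $g:\Omega\to\mathbb R$, put
$$\widehat g(m)=\sum_{j\in\Omega\text{ good}}g_j\,e(mW_j),\qquad g(B_b)=\sum_{j\in B_b}g_j.$$
Lemma 4(b), applied at frequency $am$, gives
$$\mathbb E|\widehat g(m)|^2\le\min\big\{\|g\|_1^2,\ C(1+\beta^2/m^2)\|g\|_2^2\big\}\qquad(m\ne0).\tag{10}$$
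Bound the indicator of $I_b$ from below by the tent function of height $1$ on $I_b$. Its Fourier expansion shows that, simultaneously for all $b$,
$$|B_b|\ge\frac{\widehat{\mathbf 1}(0)}{2k}-C\sum_{m\ne0}\min\Big(\frac1k,\frac k{m^2}\Big)\,|\widehat{\mathbf 1}(m)|.$$
By (10), the last sum has expectation at most $C\sqrt N\,(1+\beta\log(2k)/k)=o(N/k)$. By Markov's inequality, $\widehat{\mathbf 1}(0)\ge|\Omega|/2$ with probability $1-o(1)$. Hence the event
$$\mathcal A=\{|B_b|\ge|\Omega|/(8k)\text{ for all }b\}$$
has probability $1-o(1)$. The sum in (9) never exceeds $K$, so $\mathcal A^c$ contributes $o(K)$.

**Step 3: a second moment bound.** Averaging over the rotation and using Parseval's identity gives
$$\mathbb E\sum_bg(B_b)^2=\sum_{m\in\mathbb Z}w_m\,\mathbb E|\widehat g(m)|^2,\qquad w_m=k\Big|\int_0^{1/k}e(mx)\,dx\Big|^2.$$
Here $w_m\le1/k$ and $\sum w_m=1$. Use (10) and $\sum_{m\ge1}\min(x^2,y^2/m^2)\le2\min(y^2,xy)$ for $x,y\ge0$. We obtain
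$$\mathbb E\,\mathbf 1_{\mathcal A}\sum_b\frac{g(B_b)^2}{|B_b|}\le\frac CN\Big[\mathbb E\,\widehat g(0)^2+k\|g\|_2^2+\min\big\{\beta^2\|g\|_2^2,\ \beta\|g\|_1\|g\|_2\big\}\Big].\tag{11}$$

**Step 4: splitting $f$ by height.** Let $\ell=\lfloor2/\gamma\rfloor$ and $D_r=N^{r\gamma/2}$, so that $D_\ell\le N<D_{\ell+1}$. Write $f-1=g_0+\dots+g_\ell$, where
$$g_0=(f-1)\mathbf 1_{f\le D_1},\qquad g_r=(f-1)\mathbf 1_{D_r<f\le D_{r+1}}\quad(r\ge1).$$
By (6), and since $\varphi(x)\sim x\log x$ as $x\to\infty$,
$$\|g_0\|_2^2\le CN^{\gamma/2}K,\qquad\sum_{r\ge1}\|g_r\|_1\log D_r\le(1+o(1))K.\tag{12}$$
In particular, $L=\sum_{r\ge1}\|g_r\|_1$ is $o(K)$. Also $L\le N$.

For $x_0\ge-1$ and $x_1,\dots,x_\ell\ge0$, we have
$$\varphi\Big(1+\sum_{r=0}^\ell x_r\Big)\le2x_0^2+\sum_{r=1}^\ell x_r\big(\log(1+x_r)+\ell+1\big).\tag{13}$$
To see this, put $s=\sum_{r\ge1}x_r$. Convexity bounds the left side by
$$x_0^2+s\log(1+x_0+s)\le2x_0^2+s+s\log(1+s).$$
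Then use $x_r\log\frac{1+s}{1+x_r}\le s$ for each $r\ge1$.

On $\mathcal A$, apply (13) to each block with $x_r=g_r(B_b)/|B_b|$. The linear terms contribute at most $(\ell+1)L=o(K)$ to (9).

For the quadratic term, note that $g_0$ sums to $-L$ over $\Omega$. Cauchy–Schwarz on the indices that are not good gives
$$\mathbb E\,\widehat g_0(0)^2\le2L^2+4N^{1-\gamma}\|g_0\|_2^2.$$
By (11) and (12), the quadratic term contributes at most $C(L+N^{-\gamma/2}K)=o(K)$.

Finally, fix $r\ge1$ with $g_r\ne0$. The weights $\mathbf 1_{\mathcal A}\,g_r(B_b)/\|g_r\|_1$ have total expected mass at most $1$. We also have $\|g_r\|_1\le N$ and $\|g_r\|_2^2\le D_{r+1}\|g_r\|_1$. Jensen's inequality and (11) give
$$\mathbb E\,\mathbf 1_{\mathcal A}\sum_bg_r(B_b)\log\Big(1+\frac{g_r(B_b)}{|B_b|}\Big)\le\|g_r\|_1\log\Big[C\Big(1+\frac{kD_{r+1}}N+\beta\sqrt{\frac{D_{r+1}}N}\Big)\Big].$$
For large $N$, the last two terms inside the logarithm are at most
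$$CN^{1-\alpha+2\gamma}\sqrt{D_r/N}=CD_r^{1-\alpha}\cdot N^{2\gamma}(D_r/N)^{\alpha-1/2}.$$
The factor $N^{2\gamma}(D_r/N)^{\alpha-1/2}$ is at most $1$ when $D_r\le\sqrt N$, by the choice of $\gamma$. Otherwise it is at most $D_r^{4\gamma}$. So the logarithm is at most $(1-\alpha+4\gamma)\log D_r+C$.

Summing over $r$ and using (12), we bound (9) by $(1-\alpha+4\gamma+o(1))K$. Since $\gamma$ can be arbitrarily small, the lemma follows. ∎

**Proof of Theorem 2.** (a) For $\alpha<1/2$, Theorem 1 gives $\eta_t\ge\rho_t^2\to1$.

For $1/2<\alpha<1$, the upper bound follows from Lemmas 8 and 10. For the lower bound, $t$ shuffles of a fixed deck have at most $a^n$ outcomes. Hence
$$\eta_t\ge1-\frac{n\log a}{\log n!}\to1-\alpha.$$
The case $\alpha=1$ follows by monotonicity in $t$.

(b) The upper bound follows from Lemmas 8 and 9. For the lower bound, put card $1$ on top and order the other cards uniformly. Then $D_{\rm KL}(p\|u)=\log n$. By (3), $\mathbb E\sin(2\pi V_1)\ge n/(4\pi a)$, while this expectation vanishes under Lebesgue measure. Equation (2) and Pinsker's inequality give $D_{\rm KL}(p_t\|u)\ge cn^2/a^2$. ∎

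## D The Diffusion Length

**Proof of Theorem 3.** If $p\le Mu$, then $\chi^2(p\|u)\le M$ and $D_{\rm KL}(p\|u)\le\log M$. Theorem 1 and Cauchy–Schwarz give
$$D_{\rm TV}(p_t,u)^2\le\frac{CnM}{a^2}.$$
For $a\ge4n$, Theorem 2(b) and Pinsker's inequality give
$$D_{\rm TV}(p_t,u)^2\le\frac{Cn^2\log M}{a^2\log n}.$$
These imply the upper bounds. For the lower bounds, (2) allows us to use tests based on $V$. Recall also that TV distance to $u$ is nonincreasing in $t$.

**The case $8\le M\le n$.** Let $h=\lceil8n/M\rceil\le\min(n,9n/M)$. Some arc of length $1/8$ contains $\{aj/(n+1)\}$ for at least $h/8\ge n/M$ of the indices $j\le h$. Place card $1$ uniformly among these positions, and order the other cards uniformly. Then $p\le Mu$.

For these indices, $\mathbb EY_j=j/(n+1)$ and $\operatorname{Var}(aY_j)\le9a^2/(nM)$. Suppose $a^2\le cnM$ with $c$ small. By Chebyshev's inequality, $V_1$ lies in the concentric arc of length $1/4$ with probability greater than $3/4$. Thus $D_{\rm TV}(p_t,u)>1/2$, which proves the lower bound.

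**The case $M\ge n$.** Let
$$h=\min\big(\lfloor\log M/\log n\rfloor,\lfloor n/2\rfloor\big)\asymp\frac{\log M}{\log n}.$$
If $h$ is bounded by an absolute constant, the claim follows from $T_\varepsilon(M)\ge T_\varepsilon(n)$. Otherwise, put cards $1,\dots,h$ on top in order, and order the rest uniformly. Then $p\le n^hu\le Mu$. With $V_0=0$, consider the statistic
$$\Sigma=\sum_{i=1}^h\sin2\pi(V_i-V_{i-1}).$$
Under Lebesgue measure, it has mean zero and variance at most $h$.

Under our data distribution, it is the sum of $\sin(\omega\xi)$ over the first $h$ spacings $\xi$, where $\omega=2\pi a$. For independent exponential spacings, this sum has variance at most $h$ and mean $hb$, where $b=n\omega/(n^2+\omega^2)$. Apply Lemma 4(a) and Chebyshev's inequality to the test $\Sigma>hb/2$. This gives
$$D_{\rm TV}(p_t,u)\ge1-\frac C{hb^2}.$$
The right side exceeds $1/2$ whenever $n\le a\le cn\sqrt h$. For large $h$, this range contains a power of two within a factor $2$ of its upper end. Hence $T_\varepsilon(M)\ge\log_2n+\frac12\log_2h-C$. ∎

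## E Limitations

We have not optimized the constants, so the theorems describe scaling and do not prescribe a numerical schedule for a given $n$. Theorem 2 leaves open the critical value $\alpha=1/2$. For $n^{1-o(1)}\le2^t<4n$, it shows that $\eta_t\to0$ but does not give the exact order. When the ordering is determined by the objects, as in sorting, the conditional data distribution is a point mass, and Theorem 3 gives no saving. Finally, our results concern the forward process and its exact reversal, and do not bound the approximation error of a learned reverse transition.
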